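# A SHORT PROOF OF THE OPTIMALITY OF KRIGING FOR GAUSSIAN AND LOG-GAUSSIAN PROCESSES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Cox showed that the universal kriging predictor of a Gaussian process has the least mean squared error of all unbiased predictors, linear or not, and obtained a weighted analogue for log-Gaussian processes. We derive both theorems from one change of variables in a normal integral. The proofs use no conditioning, sufficiency, completeness or information inequality.

*Key Words and Phrases:* kriging, best unbiased prediction, Gaussian processes, log-Gaussian processes, exponential tilting.

## 1. Introduction

Let $Z$ be a Gaussian process whose mean $\sum_{j=1}^k\beta_jB_j(t)$ is an unknown linear combination of known functions, and whose covariance is $\sigma^2K(s,t)$ with $K$ known. We wish to predict $Z(s)$ from $Z(t_1),\dots,Z(t_n)$. The usual choice is the universal kriging predictor, which is the best linear unbiased predictor, or BLUP (Cressie, 1991). The main theorem of Cox (2004) says that it remains best when nonlinear unbiased predictors may compete. His second theorem says that the log-normal kriging predictor of $\exp Z(s)$ is best unbiased for a weighted squared error.

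The earlier arguments known to us have two stages. The first conditions on the data and uses the normal regression formula to reduce the question to one about estimating $\beta$; see Nayak (2000) for the general relation between the two problems. The second settles the estimation question. Cox does this through the sufficiency and completeness of the generalized least squares estimator, so his proof rests on the uniqueness theorem for multivariate Laplace transforms. One can instead compute the score and verify the hypotheses and the equality case of a Cramér–Rao inequality for prediction (Yatracos, 1992; Onzon, 2013). The most economical version of the second stage differentiates the unbiasedness condition against the normal likelihood, as Rao (1973, Chapter 5) does for least squares.

The proof below has a single stage. By the kriging equations, *reweighting the distribution by an exponential of the kriging error affects the data exactly as a change of $\beta$ does*. The difference of two unbiased predictors therefore still has mean zero after the reweighting. The Gaussian theorem follows by letting one scalar tend to zero, which is all that remains of Rao's differentiation. There is no reduction to estimation and no score to compute. The same change of variables gives the log-Gaussian theorem without any limit.

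The tools are classical. Proving optimality by orthogonality to unbiased estimators of zero goes back to Lehmann and Scheffé (1950), and is also Cox's starting point. Testing such estimators against likelihood ratios is the method of Barankin (1949) and of Chapman and Robbins (1951). The change of variables is the finite dimensional formula of Cameron and Martin (1944). What we add is the shortcut of applying that formula to the prediction error itself, including its unobserved part.

Section 2 fixes the notation. Sections 3 and 4 treat the Gaussian and log-Gaussian cases.

## 2. Mathematical Framework

Write $X=(Z(t_1),\dots,Z(t_n))^T$ and $Y=Z(s)$. All that matters is that $(X,Y)$ is jointly normal with

$$
E\begin{bmatrix}X\\Y\end{bmatrix}=\begin{bmatrix}\xi\\ \eta\end{bmatrix}\beta,
\qquad
\mathrm{Cov}\begin{bmatrix}X\\Y\end{bmatrix}=\sigma^2\begin{bmatrix}K_{XX}&K_{XY}\\K_{YX}&K_{YY}\end{bmatrix}.
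$$

Here $\beta\in\mathbb R^k$ is unknown, the $n\times k$ matrix $\xi$ has rank $k$, and $K_{XX}$ is invertible. The joint covariance may be singular. We fix $\sigma^2>0$, and write $E_\beta$ when the parameter needs to be shown.

A predictor is a measurable function $p(X)$. It is *unbiased* if it is integrable with mean $\eta\beta$ for every $\beta$. Its mean squared prediction error, possibly infinite, is

$$MSPE[p]=E\left[(Y-p(X))^2\right].$$

Put

$$A=K_{YX}K_{XX}^{-1},\qquad M=\xi^TK_{XX}^{-1}\xi,\qquad \hat\beta=M^{-1}\xi^TK_{XX}^{-1}X.$$

The kriging predictor and its error are

$$p_0(X)=AX+(\eta-A\xi)\hat\beta,\qquad R=Y-p_0(X).$$

Since $E[\hat\beta]=\beta$, the predictor $p_0$ is unbiased. The definitions give

$$\mathrm{Cov}[X,Y-AX]=0,\qquad \mathrm{Cov}[X,\hat\beta]=\sigma^2\xi M^{-1},\tag{2.1}$$

and hence the kriging equations

$$\mathrm{Cov}[X,R]=\xi b,\qquad\text{where } b=\sigma^2M^{-1}(A\xi-\eta)^T.\tag{2.2}$$

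In the log-Gaussian problem $\sigma^2$ is known and the target is $W=e^Y$. A predictor $q(X)$ is unbiased if it is integrable with mean $E_\beta[W]$ for every $\beta$, and it is judged by

$$WMSPE[q]=E\left[e^{-AX}(W-q(X))^2\right].$$

The log-normal kriging predictor is

$$q_0(X)=Ce^{p_0(X)},\qquad C=\exp\left\{\tfrac12\left(\mathrm{Var}[Y]-\mathrm{Var}[p_0(X)]\right)\right\}.$$

It is unbiased, since $q_0(X)$ and $W$ both have mean $\exp\{\eta\beta+\frac12\mathrm{Var}[Y]\}$. (Cox's display (2.8) has $Y$ where $W$ is intended, as his proof shows. Our $C$ is the first line of his (2.10), the value that unbiasedness forces.)

## 3. Best Unbiased Prediction in the Gaussian Case

We state Cox's main theorem together with the exact excess error of a competitor.

**Theorem 3.1.** *If $p(X)$ is an unbiased predictor of $Y$, then for every $\beta$,*

$$MSPE[p]=MSPE[p_0]+E\left[(p(X)-p_0(X))^2\right].$$

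*Thus $p_0(X)$ is the best unbiased predictor, and is unique up to null sets.*

**Proof.** Let $d=p-p_0$, so that $d(X)$ has mean zero for every $\beta$. By (2.2) and Lemma 3.2 below, $d(X)e^{tR}$ is integrable with mean zero for every real $t$. Hence

$$E\left[d(X)\,\frac{e^{tR}-1}{t}\right]=0,\qquad 0<t\le1.\tag{3.1}$$

The exponential series bounds the fraction in absolute value by $e^{|R|}$, so the integrand is dominated by the integrable variable $|d(X)|(e^R+e^{-R})$. Letting $t\to0$ gives $E[d(X)R]=0$. Now take expectations in

$$(Y-p(X))^2=R^2-2\,d(X)R+d(X)^2.\qquad\square$$

The value of $\sigma^2$ was arbitrary and does not enter $p_0$, so the theorem also covers unknown $\sigma^2$.

**Lemma 3.2.** *Suppose $d(X)$ is integrable with mean zero for every $\beta$. Let $L$ be a linear function of $(X,Y)$ with $\mathrm{Cov}[X,L]=\xi c$ for some $c\in\mathbb R^k$. Then $d(X)e^L$ is also integrable with mean zero for every $\beta$.*

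**Proof.** Fix $\beta$, and represent the normal vector $(X,L)$ as

$$X=\xi\beta+SG,\qquad L=m+a^TG,$$

where $G$ is a standard normal vector with density $\varphi$. Then $Sa=\mathrm{Cov}[X,L]=\xi c$. Completing the square gives $e^{m+a^Tg}\varphi(g)=\kappa\,\varphi(g-a)$ with $\kappa=e^{m+|a|^2/2}$. For measurable $f\ge0$, the substitution $g=u+a$ therefore yields

$$E_\beta\left[f(X)e^L\right]=\kappa\int f(\xi\beta+\xi c+Su)\,\varphi(u)\,du=\kappa\,E_{\beta+c}[f(X)].\tag{3.2}$$

The right side takes the same finite value for the positive and negative parts of $d$. $\square$

This finishes the proof of the main theorem. Since the lemma inverts no matrix, the proof also applies when $X$ has no density or $\beta$ is not identifiable.

**Corollary 3.3.** *In the normal model of Section 2, with no rank assumption on $\xi$ or $K_{XX}$, every BLUP of $Y$ is a best unbiased predictor.*

**Proof.** Let $R$ be the error of a BLUP. If $v^T\xi=0$, adding any multiple of $v^TX$ to the BLUP leaves it linear and unbiased, so minimality forces $v^T\mathrm{Cov}[X,R]=0$. Thus $\mathrm{Cov}[X,R]=\xi b$ for some $b$, and the proof of Theorem 3.1 applies unchanged. $\square$

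## 4. Best Unbiased Prediction in the Log-Gaussian Case

We return to the assumptions of Section 2. In Cox's second theorem the error is already a difference of exponentials, so Lemma 3.2 applies directly.

**Theorem 4.1.** *If $q(X)$ is an unbiased predictor of $W$, then for every $\beta$,*

$$WMSPE[q]=WMSPE[q_0]+E\left[e^{-AX}(q(X)-q_0(X))^2\right].$$

*Thus $q_0(X)$ is the best unbiased predictor for this criterion, and is unique up to null sets.*

**Proof.** Let $d=q-q_0$. When $e^{-AX}(W-q_0(X)-d(X))^2$ is expanded, the cross term is $-2$ times

$$d(X)\,e^{-AX}(W-q_0(X))=d(X)\,e^{Y-AX}-C\,d(X)\,e^{Y-AX-R}.$$

By (2.1) and (2.2), the two exponents on the right have covariances $0$ and $-\xi b$ with $X$. By Lemma 3.2, both terms are integrable with mean zero. The other two terms of the expansion are nonnegative, and their expectations form the right side of the asserted identity. $\square$

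**Remark.** Neither proof uses completeness implicitly, for each works under hypotheses too weak to give Cox's key step, $E[d(X)\mid\hat\beta]=0$. Fix a parameter value $\beta^*$.

For the identity of Theorem 3.1 at $\beta^*$, it is enough that $d(X)$ be integrable for all $\beta$, with mean zero at $\beta^*$ and mean $o(t)$ at $\beta^*+tb$. Indeed, (3.2) then shows that the left side of (3.1) tends to zero. These conditions hold for $d(X)=(\hat\beta_1-\beta_1^*)^2-\mathrm{Var}[\hat\beta_1]$, which is a nonzero function of $\hat\beta$.

For the identity of Theorem 4.1 at $\beta^*$, unbiasedness is used only at $\beta^*$ and $\beta^*-b$. On this parameter set $\hat\beta$ is not complete, since some nonzero polynomial of degree at most two in $\hat\beta_1$ has mean zero at both points.
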